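# THE BEST POSSIBLE COVERAGE OF SIMULTANEOUS ERROR BARS FOR LIPSCHITZ REGRESSION

Claude

*Autonomous unpublished manuscript*

We determine asymptotically the largest simultaneous coverage probability that error bars of prescribed length can guarantee for all regression functions with a given Lipschitz constant. On the unit cube it equals the coverage of $\lambda_dh^{-d}$ independent one-sided bars, where $h$ is the bandwidth matched to the length. In dimension $d\ge2$, $\lambda_d$ is the center density of the densest sphere packing. In dimension one it is $2/\pi$. The bound is proved for all procedures under Gaussian errors. An explicit linear smoother attains it under random design and heteroscedastic errors with more than $d+2$ moments. For Hölder exponents below one, and for bounded first and second derivatives in one dimension, the equivalent number of bars is found up to a constant factor.

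*Key words and phrases.* Confidence band, kernel smoothing, second order minimaxity, sphere packing.

## 1. Motivation.

Error bars help in judging the features of a regression curve only if they hold at all locations at once and allow for bias. Härdle and Marron (1991) estimated the bias from an oversmoothed pilot and compared three ways of paying for simultaneity: Bonferroni over gridpoints, Bonferroni over neighborhoods of length $2h$, and direct calibration from the joint bootstrap distribution. The direct bars were the shortest. In their simulations the coverage was too low, and they traced this to the bias. A basic question remains. If the bars must be valid whatever the bias, how much simultaneity has to be paid for?

We answer this question for Lipschitz functions. To see the idea, take a bar whose half-length is the maximal bias plus $z$ standard errors. It fails with probability about $\Phi(-z)$ where the bias is extreme, and with much smaller probability elsewhere. The bias is extreme only where the graph is a cone of maximal slope across the whole window. In two or more dimensions such cones cannot overlap, so the dangerous locations form a sphere packing.

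In one dimension a peak and a valley can share a flank, and dangerous locations can be $h$ rather than $2h$ apart. Neither spacing gives the answer. A small bias correction moves risk from curves with many corners to curves with few, and the best possible effective spacing is $\pi h/2$. Thus the whole curve costs as much as independent two-sided bars placed $\pi h$ apart.

Earlier work is of two kinds. The first studies the maximum of the noise of a given estimator, by extreme value theory [Bickel and Rosenblatt (1973)] or by the bootstrap [Neumann and Polzehl (1998), Chernozhukov, Chetverikov and Kato (2014)]. Knafl, Sacks and Ylvisaker (1985), Hall and Titterington (1988) and Sun and Loader (1994) combine bounds on the noise with bounds on the bias.

The second kind concerns all procedures. Low (1997) and Genovese and Wasserman (2008) showed that the order of the length is dictated by the roughest functions allowed. Korostelev (1993) and Donoho (1994) found the leading constant of the minimax error in the supremum norm. Bertin (2004) and Gaïffas (2007) extended this to random design, and Dümbgen (2003) found sharp constants under shape restrictions. These constants are the same for 80% and for 99% bars, because the confidence level affects the length only at relative order $1/\log n$. The bounds below match at that order. We know of no earlier result of this precision for a smoothness class.

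Our basic kernel and the use of independent bumps come from Korostelev (1993). The constant $2/\pi$ comes from the ground state of the spin chain solved by Lieb, Schultz and Mattis (1961). A squared eigenfunction also serves as a least favorable prior in Bickel (1981), for a bounded normal mean.

Section 2 gives the construction and the main theorems. Section 3 derives the shortest length and makes a comparison with direct calibration. Proofs are in Section 4.

## 2. Optimal error bars.

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where $Y_i=m(X_i)+\varepsilon_i$, the pairs $(X_i,\varepsilon_i)\in\mathbb R^{d+1}$ are i.i.d., and $E(\varepsilon|X)=0$. Bars are wanted at every point of $\mathcal X=[0,1]^d$. For known $L>0$ and $0<\beta\le1$, the function $m$ belongs to

$$\mathcal H=\{m:\ |m(x)-m(y)|\le L|x-y|^\beta\text{ for all }x,y\in\mathbb R^d\},$$

where $|\cdot|$ is the Euclidean norm. We write the prescribed half-length at $x$ as $Lh_n(x)^\beta$, and put $\bar h=(\log n/n)^{1/(2\beta+d)}$.

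**Assumption 1.** On a neighborhood of $\mathcal X$, the design density $f(x)$ and the variance $\sigma^2(x)=E(\varepsilon^2|X=x)$ are Lipschitz and bounded away from zero.

**Assumption 2.** $\sup_xE(|\varepsilon|^q\mid X=x)<\infty$ for some $q>2+d/\beta$.

**Assumption 3.** The functions $\log(h_n/\bar h)$ are bounded and Lipschitz on $\mathcal X$, uniformly in $n$.

Let $K(u)=(1-|u|^\beta)_+$, $\bar K=K/\int K$ and $\kappa=\|K\|^2/\int K=2\beta/(2\beta+d)$, where $\|\cdot\|$ is the $L^2$ norm. Define

$$z_n(x)=\frac{L\|K\|\,h_n(x)^{\beta+d/2}\sqrt{nf(x)}}{\sigma(x)},\qquad \Lambda_n=\int_{\mathcal X}\frac{\Phi(-z_n(x))}{h_n(x)^d}\,dx. \tag{2.1}$$

The estimator with kernel $\bar K$ and bandwidth $h_n$ has asymptotic maximal bias $(1-\kappa)Lh_n^\beta$. The remaining part $\kappa Lh_n^\beta$ of the half-length amounts to $z_n$ standard errors.

Let $\delta_d$ be the limit, as $\ell\to\infty$, of $\ell^{-d}$ times the largest number of disjoint open balls of radius one in a cube of side $\ell$. Put

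$$\lambda_1=2/\pi,\qquad \lambda_d=\delta_d\quad(d\ge2).$$

For example, $\delta_1=1/2$ and $\delta_2=1/\sqrt{12}$, while $\delta_3=1/\sqrt{32}$ [Hales (2005)] and $\delta_8=1/16$ [Viazovska (2017)]. For $\beta=1$ let $\lambda_-=\lambda_+=\lambda_d$. For $\beta<1$ let $\lambda_-=2^{d-d/\beta}\delta_d$ and $\lambda_+=\delta_d$.

The first theorem applies to all bars, which may be nonlinear, randomized and of random length.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $\varepsilon$ be Gaussian given $X$. For any intervals $I_n(x)$ computed from the data, even with knowledge of $f$ and $\sigma$,*

$$\inf_{m\in\mathcal H}P_m\big\{m(x)\in I_n(x)\text{ and }|I_n(x)|\le2Lh_n(x)^\beta\text{ for all }x\in\mathcal X\big\}\le e^{-\lambda_-\Lambda_n}+o(1).$$

For the construction we use a binned kernel estimator. Divide $\mathbb R^d$ into cubic bins of side $b=\bar h(\log n)^{-4/\beta}$. Let $\bar Y(y)$ be the mean response in the bin containing $y$, or zero if that bin is empty, and set

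$$\hat m_h(x)=\int\bar K(u)\,\bar Y(x+hu)\,du.$$

It is convenient to hold the bandwidth locally constant. Divide $\mathcal X$ into cubic cells $Q$ of side $H=1/\lceil(\bar h\log n)^{-1}\rceil$, with centers $x_Q$. Put $h_Q=h_n(x_Q)$ and $z_Q=z_n(x_Q)$, and let $\hat m(x)=\hat m_{h_Q}(x)$ for $x\in Q$.

Unless $d=\beta=1$, our estimator is $\tilde m=\hat m$. If $d=\beta=1$, let $N=\max(3,\lfloor\log\log n\rfloor)$ and $g=h_Q/\sqrt{\log n}$, and for $x\in Q$ put

$$\tilde m(x)=\hat m(x)+\frac1{3z_Q^2}\sum_{k=1}^{N-2}c_k\sum_{\pm}\big\{\hat m_g(x\pm(k+1)h_Q)-\hat m_g(x\pm kh_Q)\big\}, \tag{2.2}$$

where

$$c_k=\Big(1-\frac{k+1}N\Big)\log\frac{\sin(\pi(k+1)/N)}{\sin(\pi k/N)}.$$

**Theorem 2.** *Under Assumptions 1–3,*

$$\inf_{m\in\mathcal H}P_m\big\{|\tilde m(x)-m(x)|\le Lh_n(x)^\beta\text{ for all }x\in\mathcal X\big\}\ge e^{-\lambda_+\Lambda_n}-o(1).$$

For Lipschitz functions the two bounds coincide, so under Gaussian errors the best guaranteed coverage is $\exp(-\lambda_d\Lambda_n)+o(1)$. When $h_n=h$ and $z_n=z$ do not depend on $x$, this is $\Phi(z)^M+o(1)$ with $M=\lambda_dh^{-d}$.

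For an informal check of (2.2), take a zigzag with corners $h$ apart. Since $c_k\to\log(1+1/k)$, the correction multiplies the error probability at each corner by about $\frac12\cdot\frac32\cdot\frac34\cdot\frac54\cdots$, which is Wallis's product for $2/\pi$.

Härdle and Marron worked with two derivatives. In that case we take $K$ to be the minimizer of $\|K\|$ among functions on $\mathbb R$ with $K(0)=1$ and a 1-Lipschitz derivative. This function is even and has compact support [Leonov (1997), Zhao (1997)].

**Theorem 3.** *Let $d=1$ and $\beta=2$, and let $\mathcal H$ consist of the functions whose derivative is bounded by $L$ and is $L$-Lipschitz. Use the kernel just described, take $b=\bar h^2(\log n)^{-4}$, and require $q>5$ in Assumption 2. Then Theorems 1 and 2 hold with $\tilde m=\hat m$ and some constants $0<\lambda_-\le\lambda_+<\infty$.*

We have not determined the exact constant for any $\beta\ne1$.

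## 3. Comparisons and application.

We consider the shortest length, the choice of the pointwise levels, and the performance of the usual bars. Put

$$v(x)=\frac{\sigma^2(x)}{L^2\|K\|^2f(x)},\qquad r=\frac d{2\beta+d},\qquad B_n=2r\log n-(2r+1)\log(2r\log n).$$

For a fixed Lipschitz function $y$, choose

$$h_n(x)=\big[v(x)\{B_n+2y(x)\}/n\big]^{1/(2\beta+d)}. \tag{3.1}$$

Then Assumption 3 holds and $z_n^2=B_n+2y$. Mills' ratio gives

$$\Lambda_n\to(2\pi)^{-1/2}\int_{\mathcal X}v^{-r}e^{-y}\,dx. \tag{3.2}$$

Applying the theorems with constant values of $y$ gives the following.

**Corollary.** *Let Assumption 1 hold with Gaussian errors and constant $v$, and let $0<\alpha<1$. Let $w_n$ be the infimum of those $w$ for which some bars of length at most $2w$ have simultaneous coverage at least $1-\alpha$ for every $m\in\mathcal H$. If $\beta=1$, then*

$$w_n=L\Big[\frac vn\Big\{B_n+2\log\frac{\lambda_d}{\sqrt{2\pi}\,v^r|\log(1-\alpha)|}+o(1)\Big\}\Big]^{1/(2+d)}.$$

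*For $\beta<1$, and in the setting of Theorem 3, $w_n=L[v\{B_n+O(1)\}/n]^{\beta/(2\beta+d)}$.*

Keeping only the term $2r\log n$ gives the constant of Korostelev and Donoho.

Now let $\beta=1$ and allow $v$ to vary. Equal pointwise levels, as used by Härdle and Marron, correspond to constant $y$. The leading dependence of the average length on $y$ is through $\int v^{1/(2+d)}y$. By Jensen's inequality, for a given limit in (3.2) this integral is smallest when $e^{-y}$ is proportional to $v^{(d+1)/(d+2)}$. Within the family (3.1), the pointwise error probabilities should therefore be proportional to $(\sigma^2/f)^{(d+1)/(d+2)}$.

For $\beta=1$, an unknown $v$ can be estimated from $n/\log^2n$ reserved observations. Take counts and sample variances in cubes of side $\log^{-3}n$, and interpolate the resulting values of $\log v$ multilinearly. With probability tending to one, uniformly in $m$, this estimate has error $O(\log^{-3}n)$ and a bounded Lipschitz constant. Theorem 2 then applies conditionally. The relative change in $z_n^2$ is $O(\log^{-2}n)$, which affects neither (3.2) nor the expansion (4.3) below.

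Finally, consider the usual recipe, in which a simultaneous bound for the noise is added to the maximal bias. Let $\hat e$ be the noise in $\hat m$, that is, $\hat m$ computed from the $\varepsilon_i$ in place of the $Y_i$.

**Theorem 4.** *Assume the conditions of Theorem 2, or their counterparts in Theorem 3.*

(a) *If $\liminf P\{|\hat e|\le\kappa Lh_n^\beta\text{ on }\mathcal X\}>0$, then $\Lambda_n\to0$, and the bars $\hat m\pm Lh_n^\beta$ have simultaneous coverage tending to one, uniformly over $\mathcal H$.*

(b) *If $d=\beta=1$, the infimum over $\mathcal H$ of the simultaneous coverage of $\hat m\pm Lh_n$ is at most $e^{-\Lambda_n}+o(1)$.*

By (a), even a perfect direct calibration of this noise at 80% produces bars of asymptotic level 100%. By (b), the correction in (2.2) cannot be omitted. All these statements are asymptotic, and the remainders in our proofs decrease slowly. We make no claim about accuracy in small samples.

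## 4. Proofs.

Positive constants $c,C$ and all remainder terms are uniform in $m$ and $Q$. Within a cell we write $z=z_Q$ and $\ell=H/h_Q$, so that $z^2\asymp\ell\asymp\log n$. The functions $f$, $\sigma$ and $h_n$ vary over a cell by factors $1+O(H)$. Hence

$$\sum_Q\ell^d\,\Phi(-z)=(1+o(1))\Lambda_n. \tag{4.1}$$

We often use $\Phi(-z-u/z)\sim e^{-u}\Phi(-z)$ for $u=o(z)$. For the Gaussian inequalities of Dudley, Borell and Slepian, see Adler and Taylor (2007).

Both one-dimensional bounds rest on the following form of a classical identity. Let $N\ge3$ and let $S=(S_j)$ be a vector of signs indexed by the integers modulo $N$. Put

$$\psi(S)=\prod|\sin(\pi(j-k)/N)|,$$

the product being over unordered pairs $j\ne k$ with $S_j=S_k=1$. Call $i$ a *corner* if $S_i\ne S_{i+1}$, and let $S^i$ be $S$ with these two entries exchanged. Define

$$\Gamma_i=\frac12\sum_{j\ne i,i+1}S_j\log\left|\frac{\sin(\pi(j-i)/N)}{\sin(\pi(j-i-1)/N)}\right|.$$

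**Lemma 1.** *We have $|\Gamma_i|\le\log N$. If $S$ has $p$ positive entries, then*

$$\sum_{\text{corners }i}e^{-S_i\Gamma_i}=\sum_{\text{corners }i}\frac{\psi(S^i)}{\psi(S)}=\frac{2\sin(\pi p/N)}{\sin(\pi/N)}.$$

**Proof.** The logarithms in $\Gamma_i$ are the increments of the unimodal sequence $\log\sin(\pi k/N)$, $1\le k\le N-1$. Their sum is zero, and their absolute values sum to at most $2\log N$. This gives the bound. It also allows $S_j/2$ to be replaced by $(1+S_j)/2$, which shows that $\psi(S^i)/\psi(S)=e^{-S_i\Gamma_i}$.

The last equality is trivial for $p=0$. For $p\ge1$, Vandermonde's formula shows that

$$F(j_1,\dots,j_p)=\prod_{a<a'}\sin(\pi(j_{a'}-j_a)/N)$$

is a constant multiple of $\det(e^{\mathrm i\omega_kj_a})_{k,a\le p}$, where $\omega_k=\pi(2k-p-1)/N$. Summing over the $2p$ moves $j_a\mapsto j_a\pm1$ multiplies each term of the determinant by

$$\sum_k2\cos\omega_k=2\sin(\pi p/N)/\sin(\pi/N).$$

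Let $j_1<\dots<j_p<j_1+N$ be the positions of the positive entries, so that $F=\psi(S)$. A move onto an occupied site gives $F=0$. The other moves give the values $\psi(S^i)$, one for each corner. □

**Proof of Theorem 1.** In each cell let $h'=(1+1/n)\sup_Qh_n$. We use bumps $\phi_j=Lh'^\beta K((\cdot-x_j)/h')$ supported in the cell, with centers specified below. There are $O(\bar h^{-d})$ bumps in all. By Bernstein's inequality, with probability tending to one,

$$a_j^2:=\sum_i\phi_j(X_i)^2/\sigma^2(X_i)=z^2\{1+O(n^{-c})\}$$

for every $j$. Condition on such a design.

We put a prior on a finite subset of $\mathcal H$, any two members of which differ by at least $2Lh'^\beta$ at some center. Bars of the prescribed length contain at most one member. The prior average of the probability in the theorem is therefore at most the probability that the Bayes rule identifies $m$.

*The case $(d,\beta)\ne(1,1)$.* In each cell choose $(\lambda_-+o(1))\ell^d$ centers, at mutual distances at least $2^{1/\beta}h'$ and at distance at least $C\bar h$ from the boundary, with $C$ large. Let $m=\sum\pm\phi_j$ with independent fair signs.

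To check that $m\in\mathcal H$, it suffices to consider $x,x'$ in different bumps, with centers $x_j,x_k$ and radii $h',h''$. Since $h'^\beta+h''^\beta\le|x_j-x_k|^\beta$,

$$|m(x)-m(x')|/L\le|x_j-x_k|^\beta-|x-x_j|^\beta-|x'-x_k|^\beta\le|x-x'|^\beta.$$

The bumps do not overlap, so the Bayes rule succeeds with probability $\prod\Phi(a_j)$. By (4.1) this is at most $\exp\{-(\lambda_-+o(1))\Lambda_n\}$.

*The case $d=\beta=1$.* In this part of the proof only, $N\ge4$ is a fixed even integer. Place $\lfloor H/(Nh')\rfloor$ nonoverlapping segments of length $Nh'$ in each cell. On each segment let $m$ start at zero and have slopes $LS_1,\dots,LS_N$ on consecutive pieces of length $h'$. Draw $S$, independently for each segment, from the sign vectors with $N/2$ positive entries, with probability proportional to $\psi(S)^2$. Set $m=0$ elsewhere. Then $m\in\mathcal H$, and distinct members differ by at least $2Lh'$ at a knot.

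Exchanging the entries at a corner $i\le N-1$ changes $m$ by $-2S_i\phi_j$, where $\phi_j$ is centered at that knot. Under $S$, the log likelihood ratio of $S^i$ to $S$ is normal with mean $-2a_j^2$ and variance $4a_j^2$. The posterior therefore prefers $S^i$ to $S$ with probability

$$\Phi\Big(-a_j+\frac1{a_j}\log\frac{\psi(S^i)}{\psi(S)}\Big)\sim\Phi(-z)\frac{\psi(S^i)}{\psi(S)}.$$

Adjacent corners have opposite signs, and the bumps at nonadjacent corners do not overlap. Hence these log likelihood ratios are nonpositively correlated. By Slepian's inequality, any two of the events occur together with probability $O(\Phi(-z)^2)$.

Now sum over the corners $i\le N-1$ and average over $S$. The prior is invariant under rotation, so omitting $i=N$ costs a factor $1-1/N$. By Lemma 1 the Bayes error on a segment is at least

$$(1+o(1))\,\Phi(-z)\,\frac{2(1-1/N)}{\sin(\pi/N)}.$$

The segments are independent. By (4.1), the probability of success is at most

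$$\exp\Big\{-(1+o(1))\frac{2(1-1/N)}{N\sin(\pi/N)}\Lambda_n\Big\}.$$

Let $n\to\infty$ and then $N\to\infty$. The result follows because $\lambda\mapsto e^{-\lambda\Lambda}$ is continuous at $2/\pi$ uniformly in $\Lambda\ge0$. □

**Proof of Theorem 2.** From now on $N=\max(3,\lfloor\log\log n\rfloor)$ in all cases. Rescale a cell by $t=x/h_Q$ and put $\mu(t)=m(h_Qt)/(Lh_Q^\beta)$. For $s=\pm1$ define

$$D_s(t)=1-\kappa-s\Big\{\mu(t)-\int\bar K(u)\mu(t+u)\,du\Big\}.$$

This is the amount by which the bias falls short of its extreme value. Since $\int\bar K(u)|u|^\beta du=1-\kappa$,

$$D_s(t)=\int\bar K(u)\big[s\{\mu(t+u)-\mu(t)\}+|u|^\beta\big]\,du, \tag{4.2}$$

and the integrand is nonnegative. If $d=\beta=1$, put

$$G(t)=\frac12\sum_{k=1}^{N-2}c_k\sum_\pm\{\mu(t\pm(k+1))-\mu(t\pm k)\}.$$

Otherwise put $G=0$. Since $\sum|c_k|\le2\log N$, we have $|G|\le2\log N$, and $G$ has Lipschitz constant at most $4\log N$.

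Write $\tilde m(x)=\int K_Q(u)\bar Y(x+h_Qu)\,du$. The kernel $K_Q$ is supported in $\{|u|\le N\}$. Given a white noise $W$ on $\mathbb R^d$, define on each rescaled cell the Gaussian field of unit variance

$$\xi(t)=\|K_Q\|^{-1}h_Q^{-d/2}\int K_Q(y/h_Q-t)\,dW(y).$$

The theorem follows from three lemmas.

**Lemma 2.** *The field satisfies $E\{\xi(t)-\xi(t')\}^2\le C|t-t'|^{1+\beta}$. Moreover, $W$ can be constructed so that, on an event which does not depend on $m$ and has probability tending to one,*

$$\frac{s\{m(x)-\tilde m(x)\}}{Lh_n(x)^\beta}=1-\kappa-D_s(t)-\frac{s\kappa\,\xi(t)}z-\frac{s\kappa\,G(t)}{z^2}+o(z^{-2}), \tag{4.3}$$

*uniformly in $x$, $s$ and $m$. The same holds for $\hat m$, with $K_Q=\bar K$ and $G=0$.*

**Lemma 3.** *Let $\xi$ be a continuous centered Gaussian field of unit variance, with $E\{\xi(t)-\xi(t')\}^2\le C|t-t'|^{2\gamma}$. For every ball of sufficiently small radius $\rho$ and every $a\ge1$,*

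$$P\{\sup\nolimits_{\rm ball}\xi>a\}\le\Phi(-a)\exp\{C(a\rho^\gamma+a^2\rho^{2\gamma})\}.$$

Put $\theta=z^{-2+\beta/2}$, and call a point $t$ of the rescaled cell *$s$-critical* if $D_s(t)\le\theta$. Let $T_s$ be a maximal set of $s$-critical points with mutual distances greater than one.

**Lemma 4.** *Every $s$-critical point is within $C\theta$ of $T_s$, and*

$$\sum_{s=\pm1}\sum_{t\in T_s}e^{-sG(t)}\le(\lambda_++o(1))\,\ell^d.$$

Assume these for the moment. By (4.3) there are numbers $\eta_n\to0$ such that, on the event of Lemma 2, a failure in $Q$ implies

$$-s\xi(t)>z+zD_s(t)/\kappa+\{sG(t)-\eta_n\}/z\quad\text{for some }s,t. \tag{4.4}$$

We apply Lemma 3 with $\gamma=(1+\beta)/2$ and $\rho=O(\theta)$. Since $(1-\beta/4)(1+\beta)>1$, we have $z\rho^\gamma\to0$.

At points that are not $s$-critical, the right side of (4.4) exceeds $z+z\theta/2$. A unit cube is covered by $C\theta^{-d}$ balls of radius $\theta$. Its noncritical points therefore contribute probability at most

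$$C\theta^{-d}e^{-z^2\theta/2}\,\Phi(-z)=o(\Phi(-z)).$$

The $s$-critical points within $C\theta$ of $t\in T_s$ contribute at most $(1+o(1))e^{-sG(t)}\Phi(-z)$. By Lemma 4, the event (4.4) has probability at most

$$p_Q=(\lambda_++o(1))\,\ell^d\,\Phi(-z),$$

and $\max_Qp_Q\to0$.

Each unit cube contains boundedly many points of $T_s$, so it contributes at most $CN^2\Phi(-z)$. The points within distance $N$ of the boundary of the rescaled cell thus contribute at most $CN^3\ell^{d-1}\Phi(-z)=o(\ell^d\Phi(-z))$. With these points removed, the events (4.4) for different cells depend on disjoint parts of $W$ and are independent. The coverage is therefore at least

$$\prod_Q(1-p_Q)-o(\Lambda_n)-o(1).$$

By (4.1), this proves the theorem along subsequences on which $\Lambda_n$ is bounded. Along subsequences on which $\Lambda_n\to\infty$ there is nothing to prove. □

**Proof of Lemma 2.** We begin with the kernel. For the increments of $K$,

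$$\|K(\cdot+t)-K\|^2\le\|K(\cdot+t)-K\|_\infty\,\|K(\cdot+t)-K\|_1\le|t|^{1+\beta}\|\nabla K\|_1.$$

If $d=\beta=1$, then $K_Q=K+\kappa z^{-2}J$. Here $J$ is a linear combination of the functions $\zeta^{-1}K((u-k)/\zeta)$, $1\le|k|<N$, where $\zeta=(\log n)^{-1/2}$, and the absolute coefficients sum to at most $4\log N$. Since $K(k)=0$ for these $k$,

$$\langle K,J\rangle=O(\zeta\log N),\qquad \|J\|=O(\zeta^{-1/2}\log N),\qquad \|J'\|=O(\zeta^{-3/2}\log N).$$

Also $\int J(u)\mu(t+u)\,du=G(t)+O(\zeta\log N)$. In particular $\|K_Q'\|=O(1)$, which gives the increment bound in this case too. In all cases

$$\|K_Q\|=\|\bar K\|\{1+o(z^{-2})\},\qquad\|K_Q\|_1=O(1), \tag{4.5}$$

and $K_Q$ has $\beta$-Hölder constant $O(\log N)$.

Next let $\nu=nb^d$, and consider the bins within distance $H$ of $\mathcal X$. By Bernstein's inequality, with probability tending to one each such bin $B$, with center $x_B$, contains $\nu f(x_B)\{1+O(b+\sqrt{\log n/\nu})\}$ observations.

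We use the following result of Sakhanenko (1985). For $q>2$, a sum of independent centered variables $\varepsilon_i$ can be coupled with a centered normal variable of the same variance so that the $q$th absolute moment of their difference is at most $C_q\sum E|\varepsilon_i|^q$.

Apply this separately in each bin, given the design, and let $Z_B$ be the standardized normal variables. By Markov's inequality, with probability tending to one all the differences are at most $n^{1/q}\log n$. Also $\max|Z_B|\le C\sqrt{\log n}$ with probability tending to one. Choose $W$ with $W(B)=b^{d/2}Z_B$. For $y\in B$ within distance $H$ of $Q$ we obtain

$$\bar Y(y)=m(y)+\frac{\sigma(x_Q)}{\sqrt{nf(x_Q)}}\,\frac{W(B)}{b^d}+R(y),$$

where

$$|R(y)|\le C\bar h^\beta\log^{-4}n+n^{o(1)}\big(n^{1/q}\nu^{-1}+\bar h\,\nu^{-1/2}\big). \tag{4.6}$$

The first term bounds the oscillation of $m$ in a bin. It dominates the second, because $\nu=\bar h^{-2\beta}n^{o(1)}$ and $1/q<\beta/(2\beta+d)$.

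Now integrate against $K_Q$. The stochastic integral that results is the one defining $\xi$, except that the integrand is replaced by its averages over bins. After normalization, the difference is a Gaussian field with standard deviation $O(N^2\log^{-4}n)$. It obeys the same increment bound as $\xi$, since averaging over bins is an orthogonal projection. By the inequalities of Dudley and Borell and a union bound over cells, with probability tending to one this difference is $O(\log^{-3}n)$ everywhere and $\sup|\xi|=O(z)$.

Finally use (2.1), (4.5), $\|K\|\|\bar K\|=\kappa$ and $h_n(x)/h_Q=1+O(H)$. This gives (4.3). □

**Proof of Lemma 3.** Let $t_0$ be the center. Write $\xi(t)=\varrho(t)\xi(t_0)+\eta(t)$, where the field $\eta$ is independent of $\xi(t_0)$. For small $\rho$ we have $0\le\varrho\le1$ on the ball. Let $V=\sup\eta\ge0$. The event in question implies $\xi(t_0)_++V>a$.

Given $V$, the latter event has probability $\Phi(V-a)$ if $V\le a$, and probability one otherwise. Both values are at most $\Phi(-a)e^{2aV}$, because the normal hazard rate is at most $2a$ on $[0,a]$ and $\Phi(-a)e^{2a^2}\ge1$. Dudley's bound gives $EV\le C\rho^\gamma$. Gaussian concentration then gives $Ee^{2aV}\le\exp(2aEV+Ca^2\rho^{2\gamma})$. □

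**Proof of Lemma 4.** We first show that

$$D_s(t)+D_s(t')\ge c|t-t'|\qquad\text{if }|t-t'|\le1. \tag{4.7}$$

Translate so that $t'=-t$. On the ball $|y|\le1/4$, both $\bar K(y-t)$ and $\bar K(y+t)$ are bounded below. The two brackets in (4.2), regarded as functions of $y$, are nonnegative. Their difference is a constant plus the odd function $\omega(y)=|y-t|^\beta-|y+t|^\beta$. The integral of their sum over the ball is therefore at least that of $|\omega|$. Since $|\omega(y)|\ge2\beta|y\cdot t|$ there, (4.7) follows. The first assertion of the lemma now follows from the maximality of $T_s$.

*The case $(d,\beta)\ne(1,1)$.* We claim that distinct pairs $(s,t)$ and $(s',t')$, with $t\in T_s$ and $t'\in T_{s'}$, satisfy $|t-t'|\ge2-o(1)$. If not, translate, subtract constants and apply the Arzelà–Ascoli theorem. This produces a function $\mu$ with $D_s(t)=D_{s'}(t')=0$ and $|t-t'|<2$, where either $s\ne s'$ or $|t-t'|\ge1$.

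By (4.2), $s|y-t|^\beta-s'|y-t'|^\beta$ is then constant on the nonempty intersection of the open unit balls around $t$ and $t'$. This is impossible if $t=t'$, since then $s\ne s'$. If $t\ne t'$, the gradients of the two terms must agree. For $d\ge2$ they are not parallel at points off the line through $t$ and $t'$. For $d=1$ and $\beta<1$ they have different lengths except at the midpoint. This proves the claim. The definition of $\delta_d$ now gives $|T_1|+|T_{-1}|\le(\delta_d+o(1))\ell^d$.

*The case $d=\beta=1$.* We replace $\mu$ by a random sequence of signs. Let $U$ be uniform on $[0,N)$. Given $U$, let $S_j$, $j\in\mathbb Z$, be independent signs with means $\mu'(U+j)$. These derivatives exist almost surely and lie in $[-1,1]$. Split $\mathbb Z$ into blocks $\{aN,\dots,aN+N-1\}$, and regard each block as a cycle as in Lemma 1.

For a point $t$ let $i=\lfloor t-U\rfloor$. If $i$ and $i+1$ lie in the same block, let $\Gamma(t)$ be the quantity $\Gamma_i$ of that block. Otherwise let $\Gamma(t)=0$.

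The variable $U+i$ is uniform on $(t-1,t]$, and the residue of $i$ modulo $N$ is uniform and independent of it. For $1\le k\le N-2$, each of the indices $i+1+k$ and $i-k$ shares a block with both $i$ and $i+1$ with probability $1-(k+1)/N$. Given the residue, the corresponding signs have means

$$\mu(t+k+1)-\mu(t+k)\qquad\text{and}\qquad\mu(t-k)-\mu(t-k-1).$$

Their coefficients in $\Gamma_i$ are $\frac12\log\{\sin(\pi(k+1)/N)/\sin(\pi k/N)\}$ and its negative. Hence

$$E\,\Gamma(t)=G(t).$$

Now let $t\in T_s$. Formula (4.2) becomes

$$D_s(t)=\int_0^1(1-u)^2\Big[\frac{1-s\mu'(t-u)}2+\frac{1+s\mu'(t+u)}2\Big]du\le\theta.$$

Without the weight $(1-u)^2$, this integral equals $P(S_i\ne s)+P(S_{i+1}\ne-s)$. Splitting the range at $1-u=\theta^{1/3}$ shows that this sum is at most $3\theta^{1/3}$.

Let $A_{s,t}$ be the event that $i$ and $i+1$ lie in one block and $(S_i,S_{i+1})=(s,-s)$. By Jensen's inequality and the bound $|\Gamma(t)|\le\log N$,

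$$e^{-sG(t)}\le Ee^{-s\Gamma(t)}\le E\big[e^{-S_i\Gamma_i};A_{s,t}\big]+1/N+3N\theta^{1/3}.$$

Two different pairs $(s,t)$ whose events both occur have different indices $i$. Otherwise they would have the same sign and lie less than one apart, contrary to the definition of $T_s$. At most $\ell/N+3$ blocks are involved, and there are at most $2(\ell+1)$ pairs. Lemma 1 therefore gives

$$\sum_s\sum_{t\in T_s}e^{-sG(t)}\le\Big(\frac\ell N+3\Big)\frac2{\sin(\pi/N)}+2(\ell+1)\Big(\frac1N+3N\theta^{1/3}\Big).$$

Since $N\to\infty$, $N/\ell\to0$ and $N\theta^{1/3}\to0$, the right side is $(2/\pi+o(1))\ell$. □

**Proof of Theorem 3.** Let $[-R,R]$ be the smallest interval containing the support of $K$. Sums of nonoverlapping bumps $\pm\phi_j$ belong to $\mathcal H$ for large $n$. The argument with independent signs thus gives Theorem 1 with $\lambda_-=1/(2R)$.

For Theorem 2, let $|\mu''|\le1$. The function $\mu-\mu(0)+1$ can be altered outside $[-R,R]$ so that it has compact support and keeps this bound. Since $K$ minimizes the norm over a convex set,

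$$\int K\{\mu-\mu(0)+1\}\ge\|K\|^2.$$

It follows that $\kappa=\|K\|^2/\int K$ lies in $(0,1]$ and that $\mu(0)-\int\bar K\mu\le1-\kappa$, with equality at $\mu=K$. Since $K$ is even, Taylor's formula gives

$$\mu(0)-\int\bar K\mu=\int p\,\mu'',\qquad p(y)=-\int_{|y|}^\infty(u-|y|)\bar K(u)\,du.$$

Hence $\|p\|_1=1-\kappa$ and $pK''=|p|$ almost everywhere.

The function $p$ has a zero $u_0\in(0,R)$. Otherwise $K''$ would be constantly $1$ or constantly $-1$ there, contrary to $K'(0)=K'(R)=0$. Integration by parts gives

$$0\le\int_{u_0}^RpK''=p'(u_0)K(u_0)-\int_{u_0}^R\bar KK.$$

The last integral is positive, so $p'(u_0)\ne0$. For $|t-t'|\le c$ we conclude that

$$D_s(t)+D_s(t')\ge2\|p\|_1-\|p(\cdot-t)+p(\cdot-t')\|_1\ge c|t-t'|^2,$$

because the two translates have opposite signs between $u_0+t$ and $u_0+t'$.

Lemma 2 holds with increment bound $C|t-t'|^2$. Indeed, $K$ is Lipschitz and $m$ oscillates by at most $Lb$ in a bin. The first term in (4.6) still dominates, since $\nu=n^{3/5+o(1)}$ and $q>5$.

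On an interval of small fixed length, let $t_0$ minimize $D_s$. Then $D_s(t)\ge c(t-t_0)^2$ on that interval. Cover it by intervals of length $1/z$ and apply Lemma 3 with $\gamma=1$. Its contribution to the probability of (4.4) is at most

$$C\Phi(-z)\sum_{j\ge0}e^{-cj^2}\le C\Phi(-z).$$

The cells are now combined as in the proof of Theorem 2. □

**Proof of Theorem 4.** (a) Apply Lemma 2 to $\hat m$ with $m=0$. Apart from an event of vanishing probability, the event in (a) implies $|\xi|\le z+o(1/z)$ on every cell.

In each rescaled cell choose at least $c\ell^d$ unit cubes, sufficiently far from each other and from the boundary that their fields are independent. Fix an integer $k$, and place the same pattern of $k$ distinct points in each cube. The correlations of $\xi$ between these points are fixed and less than one. The maximum over the pattern therefore exceeds $z+o(1/z)$ with probability $(k+o(1))\Phi(-z)$.

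The probability in (a) is thus at most $\exp\{-(ck+o(1))\Lambda_n\}+o(1)$, where $c$ does not depend on $k$. Since $k$ is arbitrary, $\Lambda_n\to0$. With $G=0$, the bounds on (4.4) in the preceding proofs show that each unit cube contributes at most $C\Phi(-z)$. So the probability of failure is at most $C\Lambda_n+o(1)$, which tends to zero.

(b) In each cell let $m$ be a zigzag with slopes $\pm L$ and corners $h_Q$ apart, which vanishes near the ends of the cell. It has $(1+o(1))\ell$ corners with $D_s(t)=0$, and their signs $s$ alternate. By Lemma 2, the bar at such a corner fails if $-s\xi(t)>z+\eta_n/z$, for suitable $\eta_n\to0$. The variables $-s\xi(t)$ have correlation $-1/4$ at adjacent corners and zero otherwise. Slepian's inequality and (4.1) bound the coverage by $e^{-\Lambda_n}+o(1)$. □
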